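# How Much Can Parameter Fusion Help an Optimal Tree? Lower Bounds and Most Favorable Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter fusion lets the leaves of a regression tree share coefficients and has been proposed as a way to make subgroup analysis more efficient. We determine how large the gain in minimax prediction risk can be, even on the most favorable design. We assume Gaussian noise, a known partition into $M$ leaves, and $p$ coefficients that each take at most $s\ge2$ unknown values across the leaves, with $s$ fixed. When the leaves share a Gram matrix, the largest possible gain has exact order $\min\{M,\sqrt p\}$. On every design with condition number $\kappa$, the gain is at most of order $\log(e\kappa)$. The latter bound has a sharp constant: if $1\ll\log\kappa\ll\sqrt p$ and $M\gg\log\kappa\cdot\log(\kappa p)$, the largest gain is $(1+o(1))\log\kappa/(2\log s)$, and a factor design attains it. In a crossed fixed design, least squares under the fusion constraint attains these orders of risk while also learning the tree, at an additive cost of order the logarithm of the number of candidate trees.

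## 1 INTRODUCTION

### 1.1 Motivation and Challenges

Trees with linear models in their leaves give interpretable descriptions of heterogeneous effects, but they have many parameters. Xie, Giorgio and Wang (2026) propose a fused optimal tree, in which each coefficient can be tied across a data-chosen collection of leaves. Their Theorem 4.2 gives a risk bound of order $Mp/N$, up to logarithms, for $M$ leaves, $p$ regressors and $N$ subjects. That bound does not involve fusion. Their simulations indicate that fusion helps, and that it helps more when covariates are more strongly correlated.

If each coefficient takes only two values, the number of free parameters falls from $Mp$ to $2p$. How much of this reduction can appear in the risk? There are two difficulties.

(1) *The fusion pattern must be learned.* There are exponentially many patterns in $Mp$, so a union bound over patterns returns the unfused rate.

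(2) *Collinearity changes the problem.* Standard lower bounds need well-conditioned regressors. With collinear regressors, a few accurately measured linear combinations may reveal the whole pattern. On the other hand, the shared values are unknown and can be arranged to cancel in exactly those combinations.

### 1.2 Our Solution and Contributions

We define the gain as the ratio of the unfused to the fused minimax risk, for a known partition and Gaussian noise. We call a design *homogeneous* if all leaves have the same Gram matrix. For a fixed number $s$ of values per coefficient, we make two contributions.

**A square-root barrier, and designs that reach it:** Every homogeneous design has risk at least of order $\sigma^2(p+M\sqrt p)/N$. For all $M$ and $p$, we construct designs on which fused least squares attains this order (Theorems 4.1 and 4.2). Thus fusion can give a polynomial gain, but on homogeneous designs the parameter count can describe the risk only if $M=O(\sqrt p)$.

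**The exact amount of collinearity that a gain requires:** On any design, a gain $g\to\infty$ requires condition number at least $s^{(2-o(1))g}$. If $g=o(\sqrt p)$ and $g(g+\log p)=o(M)$, a factor design with condition number $s^{(2+o(1))g}$ achieves that gain (Theorem 4.3 and Corollary 4.4).

### 1.3 Related Literature

Ke, Fan and Wu (2015) and Tang and Song (2016) develop estimators that fuse regression coefficients. Behdin et al. (2026) prove prediction bounds for exact fusion of categorical levels. Xu, Ghosh and Tan (2026) give minimax theory for optimal trees without fusion.

The closest statistical result is that of Li and Li (2026). They find the minimax rate of multitask regression in terms of the number of coefficients that depart from a shared value, and this rate returns to the unfused order when departures are dense. Their upper bounds assume bounded condition numbers, and their lower bound uses isotropic regressors. The absence of a gain for dense patterns and isotropic regressors is therefore not new. Correlation is also known to help Lasso prediction (Dalalyan, Hebiri and Lederer, 2017). To our knowledge, the largest gain from fusion over all designs has not been determined before.

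Our proofs borrow from list recovery of linear codes, which concerns the intersection of a subspace with a product of small sets. The disjoint supports in Theorem 4.1(b) adapt the lower bound of Li and Shagrithaya (2025), who build on Chen and Zhang (2025). Lemma A.4 is a Euclidean version, stable under perturbation, of the argument of Zyablov and Pinsker (1981). Lemma A.3 follows Brakensiek et al. (2025) in using the discrete Brascamp–Lieb inequality of Christ et al. (2013). Lemma A.2 is a form of the classical principle behind generic initial ideals (Eisenbud, 1995, Chapter 15), proved by the rank argument of Flanders (1962). We prove all the versions that we need.

## 2 PROBLEM SETUP

We observe splitting covariates $X_i$, regressors $Z_i\in\mathbb R^p$, and
$$
Y_i=f^*(X_i,Z_i)+\epsilon_i,\qquad f^*(x,z)=\sum_{m=1}^M 1_{(x\in\mathcal A_m)}\gamma_m^\top z,\qquad i=1,\dots,N.
$$
The errors are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the covariates. The variables in $X$ and $Z$ may overlap, as in Xie et al. (2026). For an integer $s\ge2$, the fused class is
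$$
\mathcal C_s=\{\Gamma=(\gamma_1,\dots,\gamma_M)\in\mathbb R^{p\times M}:\text{ each row has at most }s\text{ distinct entries}\}.
$$

The design is summarized by $\mathbf G=(G_1,\dots,G_M)$, where $G_m=\mathbb E[1_{(X\in\mathcal A_m)}ZZ^\top]$ is assumed positive definite. Its condition number is
$$
\kappa(\mathbf G)=\frac{\max_m\lambda_{\max}(G_m)}{\min_m\lambda_{\min}(G_m)},
$$
which reflects both collinearity and imbalance between leaves. The design is *homogeneous* if $G_m=\Sigma/M$ for all $m$. This holds when the leaves are equally likely and $Z$ is independent of $X$.

Consider the Gaussian experiment $y_m=G_m^{1/2}\gamma_m+\xi_m$, with independent $\xi_m\sim\mathcal N(0,I_p)$, and define
$$
R_s(\mathbf G)=\inf_{\hat\Gamma}\sup_{\Gamma\in\mathcal C_s}\mathbb E\sum_{m=1}^M\|G_m^{1/2}(\hat\gamma_m-\gamma_m)\|^2 .
$$
Since $\mathcal C_s$ is a cone, multiplying $\mathbf G$ by a positive scalar does not change $R_s$. We write $R_s(\Sigma)$ in the homogeneous case. This quantity is the exact constant in the out-of-sample risk.

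**Proposition 2.1.** *Suppose that the covariates are i.i.d., $Z$ is bounded and the partition is known. For every $B_0>0$,*
$$
\lim_{N\to\infty}\frac N{\sigma^2}\inf_{\hat f}\ \sup_{\Gamma\in\mathcal C_s,\ \max_m\|\gamma_m\|_1\le B_0}\mathbb E\|\hat f-f^*\|_{L_2(\mathbb P)}^2=R_s(\mathbf G).
$$

Without fusion, the corresponding constant is $Mp$. We therefore define the *largest gain*, for $1\le\kappa\le\infty$, by
$$
g_s(M,p,\kappa)=\sup\Big\{\frac{Mp}{R_s(\mathbf G)}:\ \mathbf G\text{ homogeneous},\ \kappa(\mathbf G)\le\kappa\Big\}.
$$

## 3 METHODOLOGY

### 3.1 The fused optimal tree in a crossed design

Our upper bounds also allow the partition to be learned, in the following *crossed design*. The splitting covariates take $J$ values, called strata. Each stratum has $N/J$ subjects, whose fixed regressors have empirical second moment $\Sigma=B^\top B$.

Let $\mathcal T$ be a collection of partitions of the strata into at most $M$ leaves, containing the true partition $\Pi^*$. For all depth-$K$ trees on $d$ splitting covariates, $M=2^K$ and $\log|\mathcal T|\le M\log(Jd)$.

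The *fused optimal tree* $\hat f$ minimizes the residual sum of squares over $\Pi\in\mathcal T$ and over leaf coefficients with at most $s$ values per regressor. This is a constrained version of the method of Xie et al. (2026), whose algorithm uses a pairwise penalty. We measure its error by
$$
\mathcal R(\hat f)=\frac1{\sigma^2}\sup_{f^*}\mathbb E\sum_{i=1}^N(\hat f-f^*)^2(X_i,Z_i),
$$
where $f^*$ ranges over the same class. For $J=M$ and a known partition into single strata, $R_s(\Sigma)\le\mathcal R(\hat f)$.

### 3.2 Two families of favorable designs

**Graded designs remove most of the cost of searching over patterns.** For an invertible $p\times p$ matrix $A$ and $t>0$, set
$$
B_t=\operatorname{diag}(t,t^2,\dots,t^p)A,\qquad \Sigma_t=B_t^\top B_t .
$$
Each pattern defines a linear space of mean matrices. For generic $A$, this space converges as $t\to0$ to one whose rows lie in nested subspaces. The nesting limits how much noise the patterns can fit, however many patterns there are.

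**Factor designs use the condition number efficiently.** For an orthogonal projection $P$ of rank $k$, set
$$
\Sigma=P+\kappa^{-1}(I-P).
$$
The pattern in one leaf carries $p\log s$ nats. The $k$ strong directions reveal about $(k/2)\log\kappa$ nats before the weak directions matter for prediction. This suggests taking $k\approx2p\log s/\log\kappa$.

## 4 THEORETICAL INVESTIGATION

### 4.1 Notations

Logarithms are natural. The letter $C$ denotes a universal constant that may change between occurrences. Constants in $\asymp_s$ depend only on $s$.

### 4.2 Theoretical results

#### 4.2.1 Lower bounds

**Theorem 4.1 (Limits of fusion).** *Let $M,p\ge1$ and $s\ge2$.*

*(a) For every design and every $\delta\in(0,1/4)$,*
$$
R_s(\mathbf G)\ge\frac{2(1-4\delta)Mp\log s}{\log\big(4s^2\kappa(\mathbf G)/\delta^3\big)}.
$$

*(b) For every homogeneous design, $R_s(\Sigma)\ge\max\{p,\ M\sqrt p/9\}$.*

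By Proposition 2.1, part (a) applies to the bounded random-design model of Xie et al. (2026) with Gaussian noise. As $N\to\infty$, no estimator improves the factor $Mp/N$ in their bound by more than order $\log(e\kappa)$. This holds even if the partition is supplied and every coefficient takes only two values.

#### 4.2.2 Risk bounds for favorable designs

**Theorem 4.2 (Graded designs).** *Fix $M,p,s,J$ and $\mathcal T$. For Lebesgue-almost every $A$ and all sufficiently small $t>0$, the following hold.*

*(a) In the crossed design with second moment $\Sigma_t$,*
$$
\mathcal R(\hat f)\le C\big(sp+M\sqrt{sp}+\log|\mathcal T|\big).
$$
*Also, $R_s(\Sigma_t)\le C(sp+M\sqrt{sp})$.*

*(b) $R_s(\Sigma_t)\le C(M\sqrt p+s^2p^2)\log s$.*

Part (b) shows that the square-root gain persists for large $s$. If $M\ge s^2p^{3/2}$, then $g_s(M,p,\infty)$ lies between $\sqrt p/(C\log s)$ and $9\sqrt p$.

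**Theorem 4.3 (Factor designs).** *Let $L=\log\kappa\ge100$ be finite, and put*
$$
\operatorname{Rem}(J)=\frac{Mp}{L^2}+M\sqrt{sp}+sp\log(\kappa spJ).
$$
*There is an orthogonal projection $P$, depending only on $(p,s,\kappa)$, such that the following hold for $\Sigma=P+\kappa^{-1}(I-P)$.*

*(a) In the crossed design,*
$$
\mathcal R(\hat f)\le C\Big(\frac{Mp\log s}{L}+\operatorname{Rem}(J)+\log|\mathcal T|\Big).
$$

*(b) The minimax risk satisfies*
$$
R_s(\Sigma)\le\frac{2Mp\log s}{L-8\log L}+C\operatorname{Rem}(M).
$$

The estimator in part (b) uses ordinary least squares in the strong directions and a reweighted fused fit in the weak directions.

#### 4.2.3 The largest gain

**Corollary 4.4.** *Fix $s\ge2$.*

*(a) For all $M$ and $p$, $\ g_s(M,p,\infty)\asymp_s\min\{M,\sqrt p\}$.*

*(b) Let $h=\min\{\sqrt p,\log(e\kappa)\}$. If $M\ge h(h+\log p)$, then $g_s(M,p,\kappa)\asymp_s h$.*

*(c) If $\kappa\to\infty$, $\log\kappa=o(\sqrt p)$ and $\log\kappa\cdot\log(\kappa p)=o(M)$, then*
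$$
g_s(M,p,\kappa)=(1+o(1))\frac{\log\kappa}{2\log s}.
$$
*Part (c) remains true if the supremum defining $g_s$ includes non-homogeneous designs.*

## 5 DISCUSSION

When the pattern of ties is unrestricted, a large minimax gain from fusion requires an ill-conditioned design. The condition number must grow exponentially with the gain, and on homogeneous designs the gain stops at order $\sqrt p$. Our constructions are accordingly extremal examples and are not models of clinical data. The lower bounds leave room for constant-factor gains, and for larger gains when ties are known in advance or exceptions are rare.

Three questions remain. We have not determined the exact order for finite $\kappa$ when $M<h(h+\log p)$. Our bounds for learned partitions concern crossed fixed designs, and we have not extended them to trees that split on the regressors. Finally, our upper bounds use the constraint $\mathcal C_s$, and we do not know whether a pairwise penalty or a polynomial-time method attains them.

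## References

Behdin, K., Benbaki, R., Radchenko, P. and Mazumder, R. (2026). Modeling with categorical features via exact fusion and sparsity regularisation. arXiv:2603.25854.

Brakensiek, J., Chen, Y., Dhar, M. and Zhang, Z. (2025). Combinatorial bounds for list recovery via discrete Brascamp–Lieb inequalities. arXiv:2510.13775.

Chen, Y. and Zhang, Z. (2025). Explicit folded Reed–Solomon and multiplicity codes achieve relaxed generalized Singleton bounds. *STOC*.

Christ, M., Demmel, J., Knight, N., Scanlon, T. and Yelick, K. (2013). Communication lower bounds and optimal algorithms for programs that reference arrays, Part 1. arXiv:1308.0068.

Dalalyan, A., Hebiri, M. and Lederer, J. (2017). On the prediction performance of the Lasso. *Bernoulli*, 23.

Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1.

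Eisenbud, D. (1995). *Commutative Algebra with a View Toward Algebraic Geometry*. Springer.

Flanders, H. (1962). On spaces of linear transformations with bounded rank. *Journal of the London Mathematical Society*, 37.

Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 51.

Johnstone, I. (2019). *Gaussian Estimation: Sequence and Wavelet Models*. Book draft.

Ke, Z. T., Fan, J. and Wu, Y. (2015). Homogeneity pursuit. *Journal of the American Statistical Association*, 110.

Li, R. and Shagrithaya, N. (2025). Near-optimal list-recovery of linear code families. arXiv:2502.13877.

Li, X. and Li, Z. (2026). Multitask regression with pairwise fusion. arXiv:2609.27280.

Tang, L. and Song, P. X. K. (2016). Fused lasso approach in regression coefficients clustering. *Journal of Machine Learning Research*, 17.

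Xie, Z., Giorgio, J. and Wang, J. (2026). Efficient subgroup analysis via optimal trees with global parameter fusion. *AISTATS*. arXiv:2602.04077.

Xu, Z., Ghosh, S. and Tan, Y. S. (2026). On the statistical optimality of optimal decision trees. arXiv:2603.05340.

Zyablov, V. and Pinsker, M. (1981). List concatenated decoding. *Problemy Peredachi Informatsii*, 17.

## A Proof of the Theoretical Results

### A.1 Notations and Definitions

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\pi_V$ for the orthogonal projection onto $V$, and $[s]=\{1,\dots,s\}$. An *$s$-box* is a set $S_1\times\dots\times S_p\subset\mathbb R^p$ with all $|S_j|\le s$. A matrix belongs to $\mathcal C_s$ exactly when its columns lie in a common $s$-box.

For a vector space $\mathcal H$, we regard $\Delta\in\mathcal H^p$ as a matrix with rows $\Delta_j\in\mathcal H$, and put $a^\top\Delta=\sum_ja_j\Delta_j$.

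By sufficiency, the crossed design reduces to
$$
y=B\Theta^*+\xi\in\mathbb R^{p\times J},
$$
where $\xi$ is standard Gaussian. The columns of $\Theta^*$ are the coefficient vectors of the strata, multiplied by $\sqrt{N/J}/\sigma$. The loss in $\mathcal R$ is $\|B(\hat\Theta-\Theta^*)\|^2$. The feasible set $\mathcal F$ for $\Theta$ is a finite union of subspaces of dimension at most $sp$, one for each partition and pattern of ties.

Let $\mathcal H_\Pi\subset\mathbb R^J$ be the span of the leaf indicators of $\Pi$ and $\Pi^*$, so that $\dim\mathcal H_\Pi\le2M$. If $\Theta$ uses the partition $\Pi$, then $\Theta-\Theta^*\in\mathcal H_\Pi^p$. This space is invariant under left multiplication by $p\times p$ matrices.

### A.2 Lemmas

The first lemma collects standard consequences of Gaussian concentration and the bound on the expected norm of a Gaussian matrix (Davidson and Szarek, 2001).

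**Lemma A.1.** *(i) Let $\phi_1,\dots,\phi_n$ be nonnegative 1-Lipschitz functions of a standard Gaussian vector, with $\mathbb E\phi_i^2\le D$. For $u\ge0$,*
$$
\mathbb P\big(\max_i\phi_i>\sqrt D+\sqrt{2\log n}+u\big)\le e^{-u^2/2}.
$$
*Hence $\mathbb E\max_i\phi_i^2\le C(D+\log n+1)$.*

*(ii) An $a\times b$ standard Gaussian matrix $\xi$ satisfies $\mathbb E\|\xi\|_{\rm op}\le\sqrt a+\sqrt b$ and $\mathbb E(\|\xi\|_{\rm op}-\sqrt a-\sqrt b)_+^2\le2$.*

**Lemma A.2 (Nested limits).** *Let $\mathcal H$ be a finite-dimensional real vector space and $E\subset\mathcal H^p$ a subspace. For a $p\times p$ matrix $A$ with rows $a_i^\top$, define $E_0=E$ and*
$$
E_i=\{\Delta\in E_{i-1}:a_i^\top\Delta=0\},\qquad U_i=\{a_i^\top\Delta:\Delta\in E_{i-1}\}.
$$
*For almost every $A$:*

*(i) every row of every $\Delta\in E_i$ lies in $U_i$, and hence $U_1\supset\dots\supset U_p$;*

*(ii) $\dim U_i=\dim E_{i-1}-\dim E_i$ and $\sum_i\dim U_i=\dim E$;*

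*(iii) the subspace $B_tE$ converges to $U_1\times\dots\times U_p$ as $t\to0$.*

*Proof.* Fix $a_1,\dots,a_{i-1}$. The map $\Delta\mapsto a^\top\Delta$ on $E_{i-1}$ has its maximal rank, say $r$, for all $a$ outside the zero set of a nonzero polynomial. By Fubini's theorem, we may assume that every $a_i$ attains the maximal rank and that $A$ is invertible.

Choose $\Delta^1,\dots,\Delta^r\in E_{i-1}$ such that the $a_i^\top\Delta^l$ form a basis of $U_i$. Suppose that $b^\top\Delta\notin U_i$ for some $\Delta\in E_i$ and $b\in\mathbb R^p$. For small $u\ne0$, the $r$ vectors $(a_i+ub)^\top\Delta^l$ and the vector $(a_i+ub)^\top\Delta/u=b^\top\Delta$ are linearly independent. This contradicts maximality and proves (i). Part (ii) follows from rank–nullity and $E_p=0$.

For each $v$ in a basis of $U_i$, choose $\Delta\in E_{i-1}$ with $a_i^\top\Delta=v$. In $t^{-i}B_t\Delta$, the rows before row $i$ vanish, row $i$ equals $v$, and the later rows are $O(t)$. We obtain $\dim E$ elements of $B_tE$ that converge to a basis of $U_1\times\dots\times U_p$. This proves (iii). ∎

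**Lemma A.3 (Points of a box in a generic kernel).** *Let $\mu\ge1$ be an integer and suppose that $k=\lceil(\mu+1)\log s\rceil+\mu\le p$. Let $A_k$ consist of the first $k$ rows of $A$. For almost every $A$, every $s$-box contains at most $s^{2p/\mu}$ points of $\ker A_k$.*

*Proof.* Fix a nonempty set of words $\Omega\subset[s]^p$. Let $V_j\subset\mathbb R^\Omega$ be the space of functions of the $j$th letter. Choose a subspace $U^*\subset\mathbb R^\Omega$ that maximizes
$$
\sum_j\dim(V_j\cap U)-\mu\dim U. \tag{1}
$$
These choices do not depend on $A$, and there are finitely many sets $\Omega$.

*Step 1: $U^*$ carries little entropy.* We include the Brascamp–Lieb argument for completeness. Let $H(U)$ be the entropy of $(u(w))_{u\in U}$ for $w$ uniform on $\Omega$. This function is monotone, takes finitely many values, and satisfies $H(U)+H(V)\ge H(U+V)+H(U\cap V)$.

Build a chain $0=F_0\subsetneq\dots\subsetneq F_n=U^*$ by choosing $F_i\subset U^*$ to minimize
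$$
c_i=\frac{H(F_i)-H(F_{i-1})}{\dim F_i-\dim F_{i-1}}.
$$
With $c_0=0$, minimality gives $c_0\le c_1\le\dots\le c_n$. Put $d_{ji}=\dim(V_j\cap F_i)$. Submodularity and minimality give
$$
H(V_j\cap F_i)-H(V_j\cap F_{i-1})\ge H\big((V_j\cap F_i)+F_{i-1}\big)-H(F_{i-1})\ge c_i(d_{ji}-d_{j,i-1}).
$$
Summing over $i$ by parts yields
$$
\log s\ge H(V_j)\ge\sum_i(c_i-c_{i-1})(d_{jn}-d_{j,i-1}).
$$
Maximality in (1) gives $\sum_j(d_{jn}-d_{j,i-1})\ge\mu(\dim F_n-\dim F_{i-1})$. Summing over $j$, we obtain $p\log s\ge\mu H(U^*)$.

*Step 2: few dimensions remain modulo $U^*$.* Let $\bar V_j$ be the image of $V_j$ in $\mathcal H=\mathbb R^\Omega/U^*$. For $U\supset U^*$ and $\bar U=U/U^*$,
$$
\dim(\bar V_j\cap\bar U)=\dim(V_j\cap U)-\dim(V_j\cap U^*).
$$
Maximality in (1) therefore gives $\sum_j\dim(\bar V_j\cap\bar U)\le\mu\dim\bar U$.

Apply Lemma A.2 to $E=\bar V_1\times\dots\times\bar V_p$, which has dimension at most $sp$. For almost every $A$,
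$$
\dim E_i\le\sum_j\dim(\bar V_j\cap U_i)\le\mu(\dim E_{i-1}-\dim E_i).
$$
Thus $\dim E_i\le sp\,e^{-i/(\mu+1)}$, and so $\dim E_{k-\mu}\le p$. Since the $U_i$ are nested, $\mu\dim U_k\le p$.

*Step 3: counting.* Label the values in each side of an $s$-box, and let $\Omega$ be the set of label words of its points in $\ker A_k$. The coordinates of these points define functions $x_j\in V_j$, whose images satisfy $(\bar x_j)_j\in E_k$. Hence every $\bar x_j$ lies in $U_k$. It follows that $U^*$ and at most $p/\mu$ of the $x_j$ together span a space containing all the $x_j$. The $x_j$ determine the word, so
$$
\log|\Omega|\le H(U^*)+(p/\mu)\log s\le(2p/\mu)\log s.\qquad∎
$$

For the next two lemmas, let $L=\log\kappa\ge100$ and set
$$
\tau=e^{-L/2},\quad \eta=L^{-3},\quad \ell=\frac L2-4\log L,\quad r=\lceil\sqrt{sp}\rceil,\quad k=\Big\lceil\frac{p\log s}{\ell}+3\sqrt{sp}\Big\rceil. \tag{2}
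$$
Then $\ell\ge L/4$ and $k\ge p/L$. For an orthogonal projection $P$, write $Q=I-P$ and $B=P+\tau Q$. Note that $\|Bx\|\ge\max\{\|Px\|,\tau\|x\|\}$ and $\|B\|_{\rm op}\le1$.

**Lemma A.4 (Nearby points of a box are nearly low-dimensional).** *If $k\le p$, there is a rank-$k$ orthogonal projection $P$ with the following property. Whenever $\mathcal W$ is a subset of an $s$-box and $\operatorname{diam}(B\mathcal W)\le\rho$, where $\rho>0$, the set $QB\mathcal W$ lies within distance $\eta\rho$ of a subspace of dimension at most $r$.*

*Proof.* Call $(d_1,\dots,d_r)$ *admissible* if $d_i=x_i-x_0$ for points $x_0,\dots,x_r$ of some $s$-box and, for every $i$,
$$
\|d_i\|\le1,\qquad \operatorname{dist}\big(d_i,\operatorname{span}(d_1,\dots,d_{i-1})\big)\ge\eta .
$$
There are at most $s^{p(r+1)}$ ways to label the coordinates of $x_0,\dots,x_r$ by $[s]$. For fixed labels, the tuples lie in a linear space of dimension at most $sp$. By the volume bound, the admissible tuples have a $\tau$-net in the norm $\max_i\|d_i\|$ that consists of at most $s^{p(r+1)}(3/\tau)^{sp}$ admissible tuples.

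Let $A$ be a $k\times p$ standard Gaussian matrix, and let $P$ project onto its row space. Fix an admissible tuple. Given $Ad_1,\dots,Ad_{i-1}$, the vector $Ad_i$ is Gaussian with covariance at least $\eta^2I_k$. The unit ball in $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$. Bounding the density, we find that the conditional probability of $\|Ad_i\|\le6\tau\sqrt p$ is at most
$$
\big(10\tau\sqrt{p/k}/\eta\big)^k\le\big(10e^{-L/2}L^{7/2}\big)^k\le e^{-k\ell}.
$$
We have $kr\ell\ge pr\log s+3spL/4$. Hence the probability that some net tuple satisfies $\|Ad_i\|\le6\tau\sqrt p$ for all $i$ is at most
$$
\exp\{p\log s+sp\log3-spL/4\}<1/3.
$$
By Lemma A.1(ii) and Markov's inequality, $\mathbb P(\|A\|_{\rm op}>3\sqrt p)\le2/3$. Fix a full-rank $A$ outside both events.

No admissible tuple can now satisfy $\|Pd_i\|\le\tau$ for all $i$. Otherwise its neighbor $d'$ in the net would satisfy $\|Ad_i'\|=\|APd_i'\|\le6\tau\sqrt p$ for all $i$.

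Rescale $\mathcal W$ so that $\rho=\tau$. Differences $d$ of its points then satisfy $\|d\|\le1$ and $\|Pd\|\le\tau$. Starting from any $x_0\in\mathcal W$, repeatedly add a point at distance at least $\eta$ from the affine span of those already chosen. This stops before $r$ points have been added. Thus $\mathcal W$ lies within $\eta$ of a linear subspace $V$ of dimension at most $r$. Consequently $QB\mathcal W=\tau Q\mathcal W$ lies within $\eta\tau$ of $QV$. ∎

**Lemma A.5 (Approximation in the weak directions).** *Take $P$ from Lemma A.4, and fix $\Theta^*$, $\Pi$ and $\rho>0$. There is a family $\mathcal V_\Pi$ of subspaces of $\mathcal H_\Pi^p$, each of dimension at most $Mr+1$, with*
$$
\log|\mathcal V_\Pi|\le7M+Csp\log(\kappa spJ)
$$
*and the following property. If $\Theta\in\mathcal F$ uses $\Pi$ and $\Delta=B(\Theta-\Theta^*)$ has norm at most $\rho$, then $Q\Delta$ lies within $8\eta\rho$ of a member of $\mathcal V_\Pi$.*

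*Proof.* Rescale so that $\rho=1$. We may assume that some such $\Theta$ exists. Fix one, with leaf coefficients $\gamma_m^0$, and let $n_m\ge1$ be the number of strata in leaf $m$. The leaf coefficients of any other such matrix satisfy $\sum_mn_m\|B(\gamma_m-\gamma_m^0)\|^2\le4$. In particular, corresponding entries differ by at most $2/\tau$.

Round every entry to the grid $\beta\mathbb Z$, where $\beta=\eta/\sqrt{pJ}$, and call the result $\gamma_m'$. Rounding preserves ties and moves $\Theta$ by at most $\eta$. Each row of $(\gamma_m^0)_m$ has at most $s$ values, so the rounded entries in that row come from a fixed set of at most $7s/(\tau\beta)$ grid points. Therefore the $\gamma_m'$ lie in one of at most $(7s/(\tau\beta))^{sp}$ fixed $s$-boxes.

Define
$$
q_m=1+\big\lfloor Mn_m\|B(\gamma_m'-\gamma_m^0)\|^2\big\rfloor .
$$
Since $\sum_mn_m\|B(\gamma_m'-\gamma_m^0)\|^2\le9$, these positive integers sum to at most $10M$. Thus there are at most $2^{10M}$ possible vectors $q$.

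Fix a box and a vector $q$. Apply Lemma A.4 to the points $x$ of the box with $\|B(x-\gamma_m^0)\|^2\le q_m/(Mn_m)$. This gives a subspace $V_m$ of dimension at most $r$ such that
$$
\operatorname{dist}^2(QB\gamma_m',V_m)\le\frac{4\eta^2q_m}{Mn_m}.
$$
Let $V$ be spanned by $QB\Theta^*$ and the matrices that are constant on each leaf $m$ with value in $V_m$. Then
$$
\operatorname{dist}(Q\Delta,V)\le\eta+\Big(\sum_m4\eta^2q_m/M\Big)^{1/2}\le8\eta .
$$
Taking one $V$ for each box and each $q$ proves the lemma. ∎

### A.3 Proof of Proposition 2.1

By projection in $L_2(\mathbb P)$, it suffices to consider estimators that are linear in $z$ on each leaf. Their loss is $\sum_m\|G_m^{1/2}(\hat\gamma_m-\gamma_m)\|^2$.

Fix $\delta\in(0,1)$ and let $\hat G_m$ be the empirical version of $G_m$. By Hoeffding's inequality, the event
$$
\Omega_N=\{(1-\delta)G_m\preceq\hat G_m\preceq(1+\delta)G_m\text{ for all }m\}
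$$
has probability $1-o(1/N)$. Given covariates in $\Omega_N$, the leafwise least squares estimates are sufficient, independent and distributed as $\mathcal N(\gamma_m,\sigma^2\hat G_m^{-1}/N)$. Let $\mathcal E_\pm$ be the Gaussian experiments with covariances $\sigma^2G_m^{-1}/\{N(1\pm\delta)\}$. By adding independent Gaussian noise, we can simulate $\mathcal E_-$ from these estimates, and these estimates from $\mathcal E_+$.

For the upper bound, use a nearly minimax estimator for $\mathcal E_-$ on $\Omega_N$, and use zero otherwise. The risk is at most $\sigma^2(R_s+\delta)/\{N(1-\delta)\}+o(1/N)$.

For the lower bound, we use the minimax theorem for the Gaussian model: the minimax risk is the supremum of the Bayes risks of finitely supported priors (Johnstone, 2019, Chapter 4). Choose such a prior on $\mathcal C_s$ with Bayes risk at least $R_s-\delta$, and scale it by $\sigma/\sqrt{N(1+\delta)}$. For large $N$ it satisfies the $\ell_1$ constraint. Comparison with $\mathcal E_+$ shows that its Bayes risk is at least $\mathbb P(\Omega_N)\sigma^2(R_s-\delta)/\{N(1+\delta)\}$. Let $N\to\infty$ and then $\delta\to0$. ∎

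### A.4 Proof of Theorem 4.1

**Part (a).** Rescale so that all eigenvalues of all $G_m$ lie in $[1,\kappa]$. Let the $n=Mp$ entries of $\Gamma$ be independent and uniform on $[s]$, and put $\theta=(G_m^{1/2}\gamma_m)_m$. Let $I(u)$ be the mutual information between $\theta$ and $y=\sqrt u\,\theta+\xi$. The identity of Guo, Shamai and Verdú (2005) states that
$$
I'(u)=\tfrac12\,\mathbb E\|\theta-\mathbb E[\theta\mid y]\|^2 .
$$
Since $\sqrt u\,\Gamma\in\mathcal C_s$, the quantity $2uI'(u)$ is a Bayes risk for the fused class. It is therefore at most $R_s$, and for $0<u_0<u_1$,
$$
I(u_1)-I(u_0)\le\tfrac12R_s\log(u_1/u_0). \tag{3}
$$

Take $u_0=\delta/(\kappa s^2)$. The total variance of $\theta$ is at most $\kappa ns^2/12$, so $I(u_0)\le n\delta/24$.

Take $u_1=4/\delta^2$. Each coordinate of $u_1^{-1/2}G_m^{-1/2}y_m$ is an entry of $\Gamma$ plus noise of variance at most $\delta^2/4$. By Chebyshev's inequality, rounding recovers that entry except with probability at most $\delta^2$. The binary entropy of $q$ is at most $q\log(e/q)\le2\sqrt q$. Fano's inequality, applied to each entry, gives
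$$
I(u_1)\ge n\big(\log s-2\delta-\delta^2\log s\big).
$$
Hence $I(u_1)-I(u_0)\ge(1-4\delta)n\log s$. Substituting in (3) proves part (a).

**Part (b).** The class contains the $p$-dimensional subspace of matrices with equal columns, so $R_s\ge p$.

Let $q$ be the largest integer with $q(q+1)/2\le p$. Then $p\le q(q+3)/2\le2q^2$. Choose disjoint blocks of coordinates of sizes $1,2,\dots,q$. The vectors supported on block $i$ form an $i$-dimensional space. We can therefore choose, in order, vectors $v_i$ supported on block $i$ such that $\Sigma^{1/2}v_1,\dots,\Sigma^{1/2}v_q$ are orthonormal.

Set $\gamma_m=\sum_i\omega_{im}v_i$, with independent uniform signs $\omega_{im}$. The supports are disjoint, so $\Gamma\in\mathcal C_2\subset\mathcal C_s$. After rescaling to $G_m=\Sigma$, the experiment contains $Mq$ independent problems of estimating a sign in standard Gaussian noise.

In each problem, any estimate has the wrong sign with probability at least $\Phi(-1)>0.158$, and then its squared error is at least one. Thus $R_s\ge0.158\,M\sqrt{p/2}\ge M\sqrt p/9$. ∎

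### A.5 Proof of Theorem 4.2

**Part (a).** The difference $\hat\Theta-\Theta^*$ lies in a sum $E$ of two of the subspaces that make up $\mathcal F$, one of which is a fixed subspace containing $\Theta^*$. Each such $E$ has dimension at most $D=2sp$ and is contained in some $\mathcal H_\Pi^p$. For $\Delta=B_t(\hat\Theta-\Theta^*)$, the least squares inequality $\|\Delta\|^2\le2\langle\xi,\Delta\rangle$ gives
$$
\mathbb E\|\Delta\|^2\le4\,\mathbb E\max_E\|\pi_{B_tE}\xi\|^2. \tag{4}
$$
Only finitely many spaces $E$ occur as the truth varies. For almost every $A$, Lemma A.2 applies to all of them. By dominated convergence, it suffices to bound the right side of (4) with $B_tE$ replaced by its limit.

Fix $\Pi$, and let $\xi_i$ denote row $i$ of $\xi$ projected onto $\mathcal H_\Pi$. Define
$$
\phi_\Pi^2=\sup\sum_{i=1}^p\|\pi_{U_i}\xi_i\|^2,
$$
where the supremum is over all $\mathcal H_\Pi\supset U_1\supset\dots\supset U_p$ with $\sum_i\dim U_i\le D$.

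Put $k_0=\lceil\sqrt D\rceil$ and $k_l=2^lk_0$. For $k_l<p$, let $r_l=\dim U_{k_l}$. Nesting gives $r_l\le D/k_l$. Summing $\dim U_i$ over the disjoint ranges $k_l/2<i\le k_l$ also gives $\sum_lr_lk_l\le2D$.

Let $\xi^{(l)}$ consist of the rows $\xi_i$ with $k_l<i\le\min(2k_l,p)$, and set $z_l=(\|\xi^{(l)}\|_{\rm op}-\sqrt{k_l}-\sqrt{2M})_+$. For these rows $U_i\subset U_{k_l}$, so they contribute at most
$$
r_l\|\xi^{(l)}\|_{\rm op}^2\le3r_l(k_l+2M+z_l^2).
$$
Consequently
$$
\phi_\Pi^2\le\sum_{i\le\min(k_0,p)}\|\xi_i\|^2+6D+3\sum_l\frac D{k_l}(2M+z_l^2).
$$
Lemma A.1(ii) and $\sum_lD/k_l\le2\sqrt D$ give $\mathbb E\phi_\Pi^2\le C(D+M\sqrt D)$.

Each $\phi_\Pi$ is a supremum of norms of projections of $\xi$, and is therefore 1-Lipschitz. By Lemma A.1(i),
$$
\mathbb E\max_\Pi\phi_\Pi^2\le C(D+M\sqrt D+\log|\mathcal T|).
$$
This proves the first bound. The bound on $R_s$ is the case $J=M$, $|\mathcal T|=1$.

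**Part (b).** Take $J=M$ and a known partition. Put $b=s^2$, $\mu=\lceil\sqrt p\rceil$ and $k=\lceil(\mu+1)\log b\rceil+\mu$, so that $k\le C\sqrt p\log s$. If $k>p$, the bound $R_s\le Mp$ suffices. Assume that $k\le p$.

For $\alpha\in\mathbb R^{p\times b}$ and a word $w\in[b]^p$, write $\alpha(w)=(\alpha_{j,w_j})_j$. The difference of two matrices in $\mathcal C_s$ lies in $\mathcal C_b$. Hence (4) holds with the spaces
$$
E=\{(\alpha(w^1),\dots,\alpha(w^M)):\alpha\in\mathbb R^{p\times b}\},\qquad w^1,\dots,w^M\in[b]^p .
$$
In the limit $t\to0$, the first $k$ rows contribute at most $Mk$ to the expected maximum. The remaining factor $U_{k+1}\times\dots\times U_p$ has dimension at most $bp$ and is determined by $E_k$. We count the possible spaces $E_k$.

Let $\mathcal K_w=\{\alpha:A_k\alpha(w)=0\}$ and $\mathcal K=\bigcap_m\mathcal K_{w^m}$. At most $bp$ words are needed to define this intersection, so there are at most $b^{bp^2}$ possible spaces $\mathcal K$. Given $\mathcal K$, the space $E_k$ is determined by the restrictions to $\mathcal K$ of the $M$ linear maps $\alpha\mapsto\alpha(w^m)$.

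Consider all words $w$ with $\mathcal K\subset\mathcal K_w$. At a generic $\alpha\in\mathcal K$, distinct restricted maps take distinct values. These values lie in one $b$-box and in $\ker A_k$. By Lemma A.3, there are at most $b^{2p/\mu}$ distinct restricted maps.

The logarithm of the number of spaces $E_k$ is therefore at most $(bp^2+2M\sqrt p)\log b$. Lemma A.1(i) completes the proof. ∎

### A.6 Proof of Theorem 4.3

Use the parameters in (2), and note that
$$
k\le\frac{2p\log s}{L-8\log L}+4\sqrt{sp}. \tag{5}
$$
Define
$$
\zeta=\max_\Pi\|\pi_{\mathcal H_\Pi^p}\xi\|,\qquad \zeta_0=2\sqrt{2Mp}+2\sqrt{2\log|\mathcal T|}.
$$
If $k>p$, take $P=I$. Both claims then follow from (5), $\mathcal R(\hat f)\le4\sup_{\Pi^*}\mathbb E\zeta^2\le C(Mp+\log|\mathcal T|)$ and $R_s\le Mp$.

Otherwise take $P$ from Lemma A.4, so that $B^2=\Sigma$. For $\omega\in[1/L,1]$, let $W=\omega P+Q$ and define
$$
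\hat\Theta_\omega\in\arg\min_{\Theta\in\mathcal F}\|W(y-B\Theta)\|^2,\qquad \Delta=B(\hat\Theta_\omega-\Theta^*).
$$
The choice $\omega=1$ gives the fused optimal tree. Comparing the objective with its value at $\Theta^*$ yields
$$
\|W\Delta\|^2\le2\langle\xi,W^2\Delta\rangle=2\omega^2\langle\xi,P\Delta\rangle+2\langle\xi,Q\Delta\rangle. \tag{6}
$$
Since $W^2\Delta$ lies in some $\mathcal H_\Pi^p$, we get $\|W\Delta\|\le2\zeta$ and $\|\Delta\|\le2L\zeta$.

On the event $\zeta>\zeta_0$, we have $\zeta\le2(\zeta-\zeta_0/2)_+$. Lemma A.1(i) then gives $\mathbb E[\zeta^21_{(\zeta>\zeta_0)}]\le8$. This event contributes at most $32$ to $\mathbb E\|W\Delta\|^2$.

For the complementary event, apply Lemma A.5 with the deterministic radius $\rho=2L\zeta_0$, and put
$$
\zeta_1=\max_\Pi\|\pi_{P\mathcal H_\Pi^p}\xi\|,\qquad \zeta_2=\max_\Pi\max_{V\in\mathcal V_\Pi}\|\pi_V\xi\|.
$$
The spaces $P\mathcal H_\Pi^p$ have dimension at most $2Mk$. By Lemmas A.1 and A.5,
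$$
\mathbb E\zeta_1^2\le C(Mk+\log|\mathcal T|),\qquad \mathbb E\zeta_2^2\le C(\operatorname{Rem}(J)+\log|\mathcal T|).
$$

Suppose that $\zeta\le\zeta_0$, so that $\|\Delta\|\le\rho$. Split $Q\Delta$ into its projection onto the subspace supplied by Lemma A.5 and a residual. The residual lies in $\mathcal H_\Pi^p$ and has norm at most $8\eta\rho$. Therefore
$$
\langle\xi,Q\Delta\rangle\le\zeta_2\|W\Delta\|+8\eta\rho\zeta_0,\qquad \omega^2\langle\xi,P\Delta\rangle\le\omega\zeta_1\|W\Delta\| .
$$
We have $8\eta\rho\zeta_0=16\zeta_0^2/L^2$. Substituting in (6) and solving the quadratic inequality gives
$$
\|W\Delta\|^2\le4(\omega\zeta_1+\zeta_2)^2+64\zeta_0^2/L^2 .
$$
Combining the two events, we obtain, uniformly in $\Theta^*$,
$$
\mathbb E\|W\Delta\|^2\le C\big(\omega^2Mk+\operatorname{Rem}(J)+\log|\mathcal T|\big). \tag{7}
$$
Taking $\omega=1$ and using (5) proves part (a).

For part (b), take $J=M$, $|\mathcal T|=1$ and $\omega=1/L$. Estimate $B\Theta^*$ by $Py+QB\hat\Theta_{1/L}$. The error is the orthogonal sum $P\xi+Q\Delta$. Since $\omega^2Mk\le Mp/L^2$, inequality (7) bounds the risk by
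$$
Mk+\mathbb E\|Q\Delta\|^2\le Mk+C\operatorname{Rem}(M).
$$
Inequality (5) completes the proof. ∎

### A.7 Proof of Corollary 4.4

Theorems 4.1(b) and 4.2(a) give $\inf_\Sigma R_s(\Sigma)\asymp_s p+M\sqrt p$, which proves (a).

For (b), Theorem 4.1 with $\delta=1/8$ bounds the gain above by a multiple of $h$. If $h\le101$, the matching lower bound follows from $g_s\ge1$. Otherwise apply Theorem 4.3(b) with $L=h-1\le\log\kappa$. Up to a constant depending on $s$, the risk is at most
$$
Mp/h+M\sqrt p+p(h+\log p+\log M).
$$
Each term is $O(Mp/h)$, because $h\le\sqrt p$, $h(h+\log p)\le M$ and $h\log M\le\sqrt M\log M\le M$.

For (c), let $L=\log\kappa$. Theorem 4.1(a) with $\delta=1/L$ gives $R_s\ge(2-o(1))Mp\log s/L$ for every design with condition number at most $\kappa$, homogeneous or not. The assumptions imply $\operatorname{Rem}(M)=o(Mp/L)$. Theorem 4.3(b) therefore supplies a homogeneous design with $R_s\le(2+o(1))Mp\log s/L$. ∎
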